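# Minimax Network Assisted Estimation of Approximate Factor Models under Severe Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network among the $p$ individuals of a panel can compensate for a small number $T$ of periods. We determine by how much. When an approximate factor model is linked to a logistic latent space network and $T\le p^2$, the minimax mean squared error of the loadings has order $p^{-1}\sum_i(T+v^2d_i)^{-1}$, where $d_i$ is the expected degree of individual $i$ and $v$ is the network signal strength. The rate has no logarithmic factor. It holds for fixed $T$, for cross-sectionally and serially dependent errors, and for degrees ranging from zero to order $p$. A polynomial-time estimator attains it without knowing $v$ or the $d_i$. In the setting of the main theorem of Zhao, Fan and Zhang, this lowers the loading error from $(\log p/T)^{5/4}$ to $p^{-1}$, and the relative covariance error from $p^{1/2}(\log p/T)^{5/4}+(\log p/T)^{1/4}$ to $(\log p/T)^{1/2}$. Both new rates are optimal.

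*Key words and phrases:* approximate factor model, covariance matrix, degree heterogeneity, latent space model, minimax rate.

## 1. Introduction

Approximate factor models describe a large panel through a few common factors and weakly correlated idiosyncratic errors. The loadings are usually estimated by principal components (Bai, 2003; Fan et al., 2013) or by quasi-likelihood (Bai and Liao, 2016). Each loading vector is observed through only $T$ responses, so its mean squared error is of order $1/T$ however large $p$ is.

Auxiliary information can remove this limitation. Fan et al. (2016) projected the panel on observed covariates before extracting principal components, and obtained consistency for fixed $T$. Yu et al. (2020) shrank the loadings along a given graph. Zhao, Fan and Zhang, hereafter ZFZ, let the loadings span the same space as the latent locations of a random network, and proposed a joint penalized likelihood estimator called NAAF. For a dense network with a strong signal and $T\ll p^{4/5}$, their Theorem 3 bounds the mean squared loading error by $(\log p/T)^{5/4}$. For a diagonal error covariance and signal strength $v$, their Theorem 4 gives

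$$\log^2p/(pT)+(\log p/T)^{3/2}+1/(pv^2).\tag{1.1}$$

Both theorems require $T\to\infty$ and all expected degrees of order $p$. Neither has a matching lower bound.

Related joint models for a network and node variables were studied by Zhang et al. (2022) and Li et al. (2024), with independent errors across nodes. Chen et al. (2026) showed that one well-chosen weight combines the error rates of two such sources through their harmonic mean, under independent homoscedastic sub-Gaussian noise. When degrees differ by orders of magnitude, the better source changes from node to node. Hu and Wang (2024) used this observation for community detection. Minimax rates that depend on the whole degree sequence are known for block models (Gao et al., 2018) and, up to logarithms, for mixed membership models (Ke and Wang, 2022).

In this paper, we find the corresponding rate for factor loadings. We propose a degree-adaptive projection (DAP), which projects the responses of well-connected individuals on a subspace learned from the network and leaves the other responses unchanged. Projecting before principal components is the idea of Fan et al. (2016). Our network fit draws on convex latent space fitting (Ma et al., 2020), weighted nuclear norms (Negahban and Wainwright, 2012), and node-wise refinement of a pilot estimate (Gao et al., 2018).

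We make three contributions. First, we prove the rate $p^{-1}\sum_i(T+v^2d_i)^{-1}$ and a matching lower bound for each degree sequence. No sparsity of the error covariance, exponential tail, minimum degree or minimum signal is needed. Second, we allow the latent dimension to exceed the number of factors, a case whose theory ZFZ left open. Third, we improve their covariance rate under a stronger loss, again with a lower bound. The main difficulty is to bound the network error node by node, with no logarithmic loss, when the adjacency matrix does not concentrate.

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the supplementary material.

## 2. Methodology

### 2.1 Model and Parameter Estimation

The panel $Y=(Y_1,\dots,Y_T)\in\mathbb R^{p\times T}$ satisfies

$$Y_t=\mu+Bf_t+e_t,\qquad B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times r}.\tag{2.1}$$

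Write $F=(f_1,\dots,f_T)$ and $\mathcal E=(e_1,\dots,e_T)$. As in ZFZ, the scale of $B$ is fixed by $F\mathbf 1_T=0$ and $FF^\top=TI_r$, so that $T\ge r+1$.

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means

$$P_{ij}=\frac{\theta_i\theta_j\exp(\gamma_i^\top\Omega\gamma_j)}{1+\theta_i\theta_j\exp(\gamma_i^\top\Omega\gamma_j)},\tag{2.2}$$

and we put $P_{ii}=0$. Here $\theta_i\ge0$ is a heterogeneity parameter, $\Gamma=(\gamma_1,\dots,\gamma_p)^\top\in\mathbb R^{p\times k}$ contains the latent locations, and $\Omega$ is symmetric and possibly indefinite. The two models are linked by

$$B=\mathbf 1_pb_*^\top+\Gamma W\tag{2.3}$$

for unknown $b_*$ and $W$. The dimensions $r,k\ge1$ are fixed and known. Let $J_n=I_n-\mathbf 1_n\mathbf 1_n^\top/n$. The model of ZFZ is the case $k=r$, $\Gamma=J_pB$, $W=I_r$ and $\theta_i=e^{\alpha_i}$.

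For $S\succeq0$, let $\mathrm{PC}(S)$ be the $p\times r$ matrix of its leading eigenvectors, each multiplied by the square root of its eigenvalue. With $S_y=T^{-1}YJ_TY^\top$, the DAP estimator is

$$\widehat B=\mathrm{PC}(QS_yQ),\tag{2.4}$$

where the orthogonal projection $Q$ is computed from $A$ by Algorithm 1.

The covariance estimator is $\widehat\Sigma_Y=\widehat B\widehat B^\top+\widehat\Sigma_e$, with $\widehat\Sigma_e$ constructed in the manner of Fan et al. (2013). Let $\widetilde B=\mathrm{PC}(S_y)$ and $\eta=(\log p/T)^{1/2}$, and let $\tau$ be a large constant. Soft-threshold the off-diagonal entries of $S_y-\widetilde B\widetilde B^\top$ at $\tau\eta$, and then raise all eigenvalues below $1/\tau$ to $1/\tau$.

### 2.2 Computing Algorithm

Let $\|\cdot\|_*$ be the nuclear norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\sigma_k$ the $k$th singular value. For a nonnegative vector $w$, write $X^w=\mathrm{diag}(w)^{1/2}X\,\mathrm{diag}(w)^{1/2}$.

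**Algorithm 1.** Input constants $\tau$ and $\lambda$. Assign each individual to $\mathcal I_1$ or $\mathcal I_2$ by an independent fair coin. Run Steps 1–4 for $(\mathcal I,\mathcal I')=(\mathcal I_1,\mathcal I_2)$ and for $(\mathcal I,\mathcal I')=(\mathcal I_2,\mathcal I_1)$.

1. *Weights.* For $i\le p$, let $\hat d_i=\sum_{j\in\mathcal I}A_{ij}$. Put $m=\sum_{j\in\mathcal I}\hat d_j$ and $w_i=\min(1,\hat d_i/\sqrt m)$. Define the core $\mathcal C=\{j\in\mathcal I:w_j\ge\sqrt m/(\tau p)\}$, the weights $q_j=w_j/\sum_{l\in\mathcal C}w_l$ for $j\in\mathcal C$, and
$$\ell_{ij}(x)=\log(1+w_iw_je^x)-A_{ij}x.$$
If $m=0$ or $|\mathcal C|\le k$, set $\hat v=0$ and $H=\varnothing$, and skip Steps 2–4.

2. *Pilot.* Over $X\in\mathbb R^{\mathcal C\times\mathcal C}$ with $\|X\|_{\max}\le\tau$, let $\widehat L$ minimize
$$\sum_{j,l\in\mathcal C}\ell_{jl}(X_{jl})+\lambda\sqrt p\,\|X^w\|_*.$$

3. *Rows.* For each $i\in\mathcal I'$, let $\hat x_i$ minimize $\sum_{j\in\mathcal C}\ell_{ij}(x_j)$ over
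$$\mathcal X=\{z_0\mathbf 1+\widehat L^\top\mathrm{diag}(q)z:\ |z_0|\le\tau,\ \|z\|_\infty\le\tau\}.$$

4. *Subspace.* Set $N=\mathrm{diag}(q)^{1/2}(I-\sqrt q\sqrt q^{\,\top})$, $\hat v=\sigma_k(N^\top\widehat LN)$, and
$$H=\{i\in\mathcal I':\hat v^2\hat d_i\ge T\}.$$
Let $\widehat X$ have rows $\hat x_i^\top$, $i\in H$. Let $Q_H$ project on the span of $\mathbf 1_{|H|}$ and the leading $\min(k,|H|)$ left singular vectors of $J_{|H|}\widehat XN$.

Output the block diagonal matrix $Q$ that equals $Q_H$ on each of the two sets $H$ and the identity on the set $U$ of remaining individuals.

Steps 2 and 3 are convex programs over boxes. The proofs only need objective values within 1 of the minimum, so the estimator can be computed in polynomial time.

### 2.3 Benefits of Network

Define $d_i=\sum_jP_{ij}$, $\bar d=p^{-1}\sum_id_i$, $v=\sigma_k(\Omega)$, and

$$R=\frac1p\sum_{i=1}^p\frac1{T+v^2d_i},\qquad \bar R=\frac1{T+v^2\bar d}.$$

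The results below say that the edges of individual $i$ are worth $v^2d_i$ additional periods. Step 4 compares this number with $T$. By convexity $R\ge\bar R$, and the two have the same order when all degrees are comparable.

With unequal degrees, the combination can be polynomially better than either source. Take $v\asymp1$ and $T\asymp\sqrt p$. Let about $\sqrt p$ individuals have $\theta_i=0$ and the rest have $\theta_i=1$. Then $R\asymp p^{-1}$, while the panel alone gives $p^{-1/2}$.

A two-step method that confines the loadings to a subspace of bounded dimension computed from $A$ also has worst-case error at least of order $p^{-1/2}$. To see this, perturb one loading of each isolated individual by an independent $\pm c$. The law of $A$ does not change. If $\Pi$ projects on the subspace, then $E\|(I-\Pi)B\|_F^2\ge c^2E\sum_{i:\theta_i=0}(1-\Pi_{ii})\gtrsim\sqrt p$.

## 3. Theoretical Properties

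Let $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral, Frobenius and maximum column-sum norms. Put $\mathrm{dist}(B_1,B_2)=\min_O\|B_1O-B_2\|_F$, with $O$ orthogonal. For covariance matrices, let $\|X\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_F$ and

$$\mathcal L(\widehat\Sigma,\Sigma)=\|\widehat\Sigma-\Sigma\|_\Sigma+\|\widehat\Sigma-\Sigma\|_{\widehat\Sigma}.$$

The first term is the loss used by ZFZ. We add the second because the first charges at most $(r/p)^{1/2}$ for omitting $BB^\top$ altogether.

Write $\Sigma_e=E(T^{-1}\mathcal E\mathcal E^\top)$, $\Sigma_Y=BB^\top+\Sigma_e$, $s=\sum_i\theta_i$ and $g_i=(1,\gamma_i^\top)^\top$. Fix a constant $M\ge1$.

**Assumption 1.** (1) $\max_i\|b_i\|_2\le M$ and $\sigma_r^2(B)\ge p/M$.

(2) $\|\Sigma_e\|_2\le M$, and for all $i,j$,
$$E\Big\|T^{-1}\sum_te_{it}f_t\Big\|_2^2\le M/T,\qquad \mathrm{var}\Big(T^{-1}\sum_te_{it}e_{jt}\Big)\le M/T.$$

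**Assumption 2.** (1) $A$ is independent of $(F,\mathcal E)$.

(2) $\theta_i\le M$ and $\|\gamma_i\|_2\le M$ for all $i$, and $\|\Omega\|_2\le M$.

(3) $s>0$ and $s^{-1}\sum_i\theta_ig_ig_i^\top\succeq M^{-1}I_{k+1}$.

**Assumption 3.** (1) $\Sigma_e\succeq M^{-1}I_p$ and $\|\Sigma_e\|_1\le M$. Apart from at most $D_p$ entries, the absolute values of the off-diagonal entries of $\Sigma_e$ sum to at most $K_T$.

(2) As $p\to\infty$, we have $T\le p^2$, $\eta\to0$ and $\Pr(\|S_y-\Sigma_Y\|_{\max}\le M\eta)\to1$.

Assumptions 1 and 2 are weaker than their counterparts in ZFZ. Their exponential tail and mixing conditions imply the moment bounds in Assumption 1(2), by the covariance inequality for mixing sequences. Their two-sided bound on the logits gives $\theta_i\asymp1$, and their condition on $B^\top J_pB$ then gives Assumption 2(3). We impose no lower bound on $\theta_i$, $\bar d$ or $v$.

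Assumption 3 is used only for covariance estimation. Its probability bound follows from the tail, mixing and growth conditions of ZFZ by the Bernstein inequality of Merlevède et al. (2011), as in Fan et al. (2011).

Throughout, $\tau\ge\tau_0(M,r,k)$ and $\lambda\ge\lambda_0(M,r,k,\tau)$ are fixed, with $\tau_0$ and $\lambda_0$ sufficiently large.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a constant $C=C(M,r,k,\tau,\lambda)$ such that, for all $p$ and all $T\ge r+1$,*

$$E\{p^{-1}\mathrm{dist}^2(\widehat B,B)\}\le C\Big(\frac1p\sum_{i=1}^p\frac1{T+v^2d_i}+\frac1{p^2}\Big).$$

The term $p^{-2}$ is $O(R)$ when $T\le p^2$. For the dense networks of ZFZ, $R\asymp1/(T+pv^2)$. Under the conditions of their Theorem 3, the error is therefore $O(p^{-1})$ in place of $(\log p/T)^{5/4}$, and it remains $O(p^{-1})$ for fixed $T$. Compared with (1.1), the first two terms disappear and $\Sigma_e$ need not be diagonal. For a sparse network with comparable degrees, the rate is $1/(T+v^2\bar d)$, including when $\bar d\ll\log p$.

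For the lower bounds, fix any parameter $(B,\Gamma,W,\Omega,\theta)$ satisfying Assumptions 1(1) and 2(2)–(3). Suppose $\|W^\top u\|_2\ge1/M$ for some unit vector $u$ with $\Omega u=\pm vu$. This is automatic in the model of ZFZ, where $W=I_r$.

Let $\mathcal P$ be the class of models with the same $(W,\Omega,\theta)$, known $(\mu,F)$, and Gaussian errors independent over time, that satisfy Assumptions 1, 2 and 3(1) with $D_p\le p$, $K_T=0$ and a sufficiently large constant $M'(M,r,k)$. The expected degrees change only by constant factors over $\mathcal P$.

**Theorem 2.** *There is $c=c(M,r,k)>0$ such that every estimator $\check B$ based on $(Y,A)$ satisfies*

$$\sup_{\mathcal P}\Pr\{p^{-1}\mathrm{dist}^2(\check B,B)\ge cR\}\ge1/4.$$

Thus $R$ is the minimax rate for $r+1\le T\le p^2$, for each degree sequence separately. The proof uses only $\Sigma_e=I_p$, so unknown factors and unknown error dependence cost at most a constant factor. We next consider the covariance matrix.

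**Theorem 3.** *Suppose Assumptions 1–3 hold. Then*

$$\mathcal L(\widehat\Sigma_Y,\Sigma_Y)=O_p\big\{\sqrt p\,R+(1+D_p/p)^{1/2}\eta+(K_T\eta/p)^{1/2}\big\}.$$

In Theorem 3 of ZFZ, $v\asymp1$, $D_p\asymp p$, $K_T=O(1)$ and $T\ll p^{4/5}$. Our bound is then $O_p\{(\log p/T)^{1/2}\}$, which tends to zero throughout that regime. Their bound $p^{1/2}(\log p/T)^{5/4}+(\log p/T)^{1/4}$ tends to zero only if $T\gg p^{2/5}\log p$.

**Theorem 4.** *Suppose $p\to\infty$ and $\eta\to0$. There is $c=c(M,r,k)>0$ such that, for large $p$, every positive definite estimator $\check\Sigma$ satisfies*

$$\sup_{\mathcal P}\Pr\{\|\check\Sigma-\Sigma_Y\|_{\Sigma_Y}\ge c\eta\}\ge1/2,$$
$$\sup_{\mathcal P}\Pr\big[\mathcal L(\check\Sigma,\Sigma_Y)\ge c\{\eta+\min(1,\sqrt p\,\bar R)\}\big]\ge1/2.$$

For $D_p\asymp p$ and $K_T=O(1)$, Theorem 3 is therefore optimal whenever $\sqrt pR=O(\eta)$. It is also optimal whenever the degrees are comparable and $\sqrt pR=O(1)$.

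## 4. Conclusion

We have found the minimax rate for network assisted estimation of factor loadings, and a polynomial-time estimator that attains it. The same estimator gives the optimal covariance rate in the setting of ZFZ.

Several questions remain. Our upper bounds concern DAP, and we do not know whether NAAF attains them. The covariance bounds need not match when $R\gg\bar R$. Finally, $\tau$ and $\lambda$ depend on the bound $M$; their data-driven choice and the numerical performance of DAP are not studied here.

## Supplementary Material

Section S.1 contains four lemmas on the network. Sections S.2–S.5 prove Theorems 1–4.

### S.1 Notations and Lemmas

Constants $c_0,C_0$, and those implicit in $\asymp$, depend only on $(M,r,k)$. Constants $c,C$ may also depend on $(\tau,\lambda)$. All may change from line to line.

For $i\ne j$ we have $P_{ij}\asymp\theta_i\theta_j$. Testing Assumption 2(3) on a unit vector orthogonal to $g_i$ gives $\sum_{j\ne i}\theta_j\ge c_0s$. Also $M^2\ge s^{-1}\sum_i\theta_i\|b_i\|_2^2\ge\|W\|_F^2/M$. Hence

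$$d_i\asymp\theta_is,\qquad\bar d\asymp s^2/p,\qquad\|W\|_2\le C_0.\tag{S.1}$$

We will repeatedly use

$$\min\{T^{-1},(v^2\bar d)^{-1}\}\le2\bar R\le2R.\tag{S.2}$$

We need the following case of Theorem 2.1 of Le et al. (2017). Let $A'$ be a graph on $n$ vertices with independent edges, and let $d=n\max_{a,b}EA'_{ab}$. With probability at least $1-1/n$, every graph $A''$ obtained by deleting the edges at a set of at most $10n/d$ vertices satisfies

$$\|A''-EA'\|_2\le C_0(\sqrt d+\sqrt{d''}),\tag{S.3}$$

where $d''$ is the maximal degree of $A''$.

**Lemma 1.** *Let $A$ be a graph on $p$ vertices with independent edges and $P=EA$, where $P_{jl}\le C_0\theta_j\theta_l$. Put $t_j=\theta_j+s/p$. There is $C_1=C_1(M,r,k)$ such that*

$$\zeta(A)=\sup_{\|X\|_{\max}\le1}\{\langle A-P,X\rangle-C_1\sqrt p\,\|X^t\|_*\}\ge0$$

*satisfies $E\zeta(A)\le C_1p$.*

*Proof.* Replace vertex $j$ by $n_j=\lfloor p\theta_j/s\rfloor+1$ copies. Then $p\theta_j/s\le n_j\le pt_j/s$ and $n=\sum_jn_j\le2p$. Form a graph $A'$ by joining each copy of $j$ to each copy of $l\ne j$, independently, with probability $P_{jl}/(n_jn_l)$. Its parameter $d$ is at most $C_0s^2/p$, and we may assume $d>0$.

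Let $Z$ be the $n\times p$ membership matrix. The entries of $Z^\top A'Z$ above the diagonal are independent binomial variables with means $P_{jl}$. A convex function $\phi$ satisfies $\phi(x)\ge\phi(0)+x\{\phi(1)-\phi(0)\}$ at every integer $x\ge0$, with equality at 0 and 1. Since $\zeta$ is convex, replacing the edge variables one at a time gives $E\zeta(A)\le E\zeta'$, where $\zeta'=\zeta(Z^\top A'Z)$.

Let $\mathcal B$ be the set of vertices of $A'$ with degree above $2d$, and let $\Upsilon$ be the sum of their degrees. By Chernoff's bound, each vertex lies in $\mathcal B$ with probability at most $e^{-d/3}$. The Cauchy–Schwarz and Markov inequalities give

$$E\Upsilon\le n(d+d^2)^{1/2}e^{-d/6}\le C_0n,\qquad\Pr(|\mathcal B|>10n/d)\le de^{-d/3}.$$

Suppose $|\mathcal B|\le10n/d$ and (S.3) holds. Deleting the edges at $\mathcal B$ shows that, for $\|X\|_{\max}\le1$,

$$\langle Z^\top A'Z-P,X\rangle=\langle A'-EA',ZXZ^\top\rangle\le C_0\sqrt d\,\|ZXZ^\top\|_*+2\Upsilon.$$

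Because $Z^\top Z=\mathrm{diag}(n_j)$, we have $\|ZXZ^\top\|_*\le(p/s)\|X^t\|_*$. Since $\sqrt d\,p/s\le C_0\sqrt p$, it follows that $\zeta'\le2\Upsilon$ when $C_1$ is large.

In every case, $\zeta'\le\sum_{a,b}(A'_{ab}+EA'_{ab})\le\Upsilon+3nd$. Using $d\le n$, we conclude that $E\zeta'\le2E\Upsilon+3nd(n^{-1}+de^{-d/3})\le C_0p$. ∎

Now fix one choice of $(\mathcal I,\mathcal I')$. Let $\mathcal F$ be generated by the split and the edges within $\mathcal I$. Let $\nu_i=\sum_{j\in\mathcal I}P_{ij}\le d_i$, and call $i$ *regular* if $\nu_i/2\le\hat d_i\le2\nu_i$. Let $\mathcal C_0$ be the set of regular members of $\mathcal C$. Define

$$a_j=\begin{cases}\log(\theta_j/w_j),&j\in\mathcal C_0,\\0,&j\in\mathcal C\setminus\mathcal C_0,\end{cases}\qquad L_{jl}=a_j+a_l+\gamma_j^\top\Omega\gamma_l,\qquad\Delta=\widehat L-L.$$

Write $\|x\|_q^2=\sum_{j\in\mathcal C}q_jx_j^2$ and $\psi_{ij}(x)=w_iw_je^x/(1+w_iw_je^x)$. On $|x|\le\tau+\tau^2$, both $\psi_{ij}$ and $\psi'_{ij}$ lie between $cw_iw_j$ and $Cw_iw_j$. Therefore, on this interval,

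$$\ell_{ij}(x')-\ell_{ij}(x)\ge\{\psi_{ij}(x)-A_{ij}\}(x'-x)+cw_iw_j(x'-x)^2.\tag{S.4}$$

**Lemma 2.** *There are an event $\mathcal G_0\in\mathcal F$ and an $\mathcal F$-measurable $\varepsilon>0$ such that $E\varepsilon^2\le C_0/\bar d$ and $\varepsilon\ge1$ outside $\mathcal G_0$. On $\mathcal G_0$:*

*(a) $\nu_i\asymp d_i$ for all $i$, $w_i\asymp\theta_i$ for regular $i$, and $\sum_{\mathcal C}w_j\asymp s$.*

*(b) $\sum_{\mathcal C\setminus\mathcal C_0}(w_j+\theta_j)\le C_0s\varepsilon^2$, and $G_q:=\sum_{\mathcal C}q_jg_jg_j^\top\succeq c_0I$.*

*(c) $\|\Delta^q\|_F\le C\varepsilon$, and $c_0v-C\varepsilon\le\hat v\le C_0v+C\varepsilon$.*

*Proof.* Let $\Xi$ be the sum of $\hat d_j+\nu_j$ over irregular $j\in\mathcal I$. Each such term is at most $6(\hat d_j-\nu_j)^2/\nu_j$, so $E\Xi\le6p$. For a small $\kappa_0=\kappa_0(M,r,k)$, let $\mathcal G_0$ be the event that

$$\sum_{j\in\mathcal I}\theta_jg_jg_j^\top\succeq\frac{s}{4M}I,\qquad\frac12\sum_{j\in\mathcal I}\nu_j\le m\le2\sum_{j\in\mathcal I}\nu_j,\qquad\Xi\le\kappa_0s^2.$$

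By Chebyshev's inequality, the first condition fails with probability at most $C_0\sum_j\theta_j^2/s^2\le C_0p/s^2$. When it holds, the argument for (S.1) gives $\nu_i\asymp\theta_is$ and $\sum_{\mathcal I}\nu_j\asymp s^2$. The second condition then fails with conditional probability at most $C_0/s^2$. Markov's inequality handles the third. Thus $\Pr(\mathcal G_0^c)\le C_0/\bar d$.

Conditionally on the split, apply Lemma 1 to the graph that retains only the edges within $\mathcal I$. Call the resulting variable $\zeta$, and set

$$\varepsilon^2=(p+\Xi+\zeta)/s^2+\mathbf 1(\mathcal G_0^c).$$

Then $E\varepsilon^2\le C_0/\bar d$. From now on we work on $\mathcal G_0$.

Since $\sqrt m\asymp s$ and $\theta_i\le M$, regular individuals have $w_i\asymp\theta_i$. The sum of $w_j+\theta_j$ over irregular $j\in\mathcal I$ is at most $C_0\Xi/s$. A regular $j\in\mathcal I\setminus\mathcal C$ has $\theta_j\le C_0s/(\tau p)$. Hence $\sum_{\mathcal I\setminus\mathcal C_0}\theta_j\le C_0(\kappa_0+1/\tau)s$. For small $\kappa_0$ and large $\tau_0$, this gives $\sum_{\mathcal C_0}\theta_jg_jg_j^\top\succeq sI/(8M)$, and in particular $|\mathcal C|>k$. Together with $\sum_{\mathcal C}w_j\le\sqrt m$, this proves (a) and (b).

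By (a), $\|L\|_{\max}\le C_0\le\tau$, so $L$ is feasible in Step 2. By (S.4),

$$c\|\Delta^w\|_F^2\le1+\sum_{j,l\in\mathcal C}\{A_{jl}-\psi_{jl}(L_{jl})\}\Delta_{jl}+\lambda\sqrt p\,(\|L^w\|_*-\|\widehat L^w\|_*).\tag{S.5}$$

For distinct $j,l\in\mathcal C_0$ we have $\psi_{jl}(L_{jl})=P_{jl}$. The diagonal terms contribute at most $2\tau p$. Terms with an irregular index contribute at most $C\Xi$, because $\sum_lA_{jl}\le\hat d_j$ and $\sum_lw_jw_l\le w_j\sqrt m\le\hat d_j$.

On $\mathcal C_0$ we have $t_j\le C_0\tau w_j$. Lemma 1, applied to the restriction of $\Delta/(2\tau)$ to $\mathcal C_0\times\mathcal C_0$, bounds the remaining terms by $C_0\tau\sqrt p\,\|\Delta^w\|_*+2\tau\zeta$. Choose $\lambda_0\ge C_0\tau$.

Write $\Delta^w=\Delta_1+\Delta_2$, where $\Delta_2$ is $\Delta^w$ projected on both sides off the column space of $L^w$. Then $\mathrm{rank}(\Delta_1)\le2(k+2)$ and $\|L^w+\Delta_2\|_*=\|L^w\|_*+\|\Delta_2\|_*$. Consequently

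$$\|\Delta^w\|_*+\|L^w\|_*-\|\widehat L^w\|_*\le2\|\Delta_1\|_*\le C_0\|\Delta^w\|_F.$$

Thus (S.5) yields $\|\Delta^w\|_F^2\le C(p+\Xi+\zeta)$, and so $\|\Delta^q\|_F\le C\varepsilon$.

Finally, $N^\top\mathbf 1=0$ gives $N^\top LN=N^\top\Gamma_{\mathcal C}\Omega\Gamma_{\mathcal C}^\top N$, where a set subscript selects rows. The matrix $\Gamma_{\mathcal C}^\top NN^\top\Gamma_{\mathcal C}$ is the Schur complement of the first entry of $G_q$, so

$$c_0I_k\preceq\Gamma_{\mathcal C}^\top NN^\top\Gamma_{\mathcal C}\preceq M^2I_k.\tag{S.6}$$

Hence $\sigma_k(N^\top LN)\asymp v$. Weyl's inequality and $\|N^\top\Delta N\|_2\le\|\Delta^q\|_F$ complete (c). ∎

**Lemma 3.** *On $\mathcal G_0$, for $i\in\mathcal I'$, the error $\chi_i=\|N^\top(\hat x_i-a-\Gamma_{\mathcal C}\Omega\gamma_i)\|_2$ satisfies*

$$\chi_i\le C,\qquad E(\chi_i^2\mid\mathcal F)\le C(d_i^{-1}+\varepsilon^2).$$

*Proof.* The first bound follows from $\|N^\top x\|_2\le\|x\|_q\le\|x\|_\infty$. We may assume $d_i>0$. Given $\mathcal F$, the variables $A_{ij}$, $j\in\mathcal I$, are independent. Individual $i$ is irregular with conditional probability at most $4/\nu_i\le C/d_i$, so it suffices to bound the error when $i$ is regular.

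Put $a_i=\log(\theta_i/w_i)$, $z_l=g_l^\top G_q^{-1}g_i$ and $z_0=a_i-\sum_lq_lz_la_l$. These are bounded by $C_0\le\tau$, and $\sum_lq_lz_lg_l=g_i$. Therefore

$$x^*:=z_0\mathbf 1+L^\top\mathrm{diag}(q)z=a_i\mathbf 1+a+\Gamma_{\mathcal C}\Omega\gamma_i,$$

and $\psi_{ij}(x_j^*)=P_{ij}$ for $j\in\mathcal C_0$. The vector $x^\circ=z_0\mathbf 1+\widehat L^\top\mathrm{diag}(q)z$ belongs to $\mathcal X$ and satisfies $\|x^\circ-x^*\|_q\le C\varepsilon$.

Let $h=\hat x_i-x^\circ$, so that $\|h\|_\infty\le C$. Put $\xi_j=(A_{ij}-P_{ij})\mathbf 1(j\in\mathcal C_0)$ and $Z_0=\sum_{\mathcal C\setminus\mathcal C_0}A_{ij}$. By (S.4), Lemma 2 and $w_iw_j\asymp d_iq_j$,

$$cd_i\|h\|_q^2\le1+\xi^\top h+Cd_i\varepsilon\|h\|_q+C(Z_0+d_i\varepsilon^2).\tag{S.7}$$

We can write $h=h_1+\Delta^\top\mathrm{diag}(q)y$, where $\|y\|_\infty\le2\tau$ and $h_1$ lies in the span of $\mathbf 1$, $a$ and the columns of $\Gamma_{\mathcal C}$. This span is $\mathcal F$-measurable and has dimension at most $k+2$. Take a $q$-orthonormal basis $\{\phi_l\}$ of it, and set $Z_1^2=\sum_l(\xi^\top\phi_l)^2$ and $Z_2=\|\Delta\xi\|_q$. Then

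$$|\xi^\top h|\le Z_1(\|h\|_q+C\varepsilon)+2\tau Z_2.$$

Substitution in (S.7) gives

$$d_i\|h\|_q^2\le C(1+Z_0+Z_1^2/d_i+Z_2+d_i\varepsilon^2).$$

The variables $Z_0,Z_1,Z_2$ are defined whether or not $i$ is regular. Since $\mathrm{var}(\xi_j\mid\mathcal F)\le Cd_iq_j$, Lemma 2 gives

$$E(Z_1^2\mid\mathcal F)\le Cd_i,\qquad E(Z_2^2\mid\mathcal F)\le Cd_i\varepsilon^2,\qquad E(Z_0\mid\mathcal F)\le Cd_i\varepsilon^2.$$

The result follows from $\chi_i\le\|h\|_q+C\varepsilon$. ∎

**Lemma 4.** $E\{\|(I-Q_H)B_H\|_F^2+|\mathcal I'\setminus H|/T\}\le CpR$.

*Proof.* Let $\mathcal G=\{\varepsilon\le\kappa_1v\}$ for a small constant $\kappa_1<1/M$. Then $\mathcal G\subset\mathcal G_0$. By Lemma 2(c), there is a constant $\kappa$ with $v^2/\kappa\le\hat v^2\le\kappa v^2$ on $\mathcal G$.

*Outside $\mathcal G$.* Here $\hat v\le C\varepsilon$. On $\mathcal G_0$ this follows from Lemma 2(c), and elsewhere from $\hat v\le\tau$. Since $|H|\le\sum_{i\in\mathcal I'}\hat v^2\hat d_i/T$,

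$$E\{|H|\mathbf 1(\mathcal G^c)\}\le C\,E(\varepsilon^2)\,p\bar d/T\le Cp/T.$$

Also $\Pr(\mathcal G^c)\le C/(v^2\bar d)$. The variable in the lemma is at most $M^2|H|+p/T\le Cp$. Its expectation over $\mathcal G^c$ is therefore at most $Cp\min\{T^{-1},(v^2\bar d)^{-1}\}\le CpR$.

*Individuals not projected.* On $\mathcal G$, if $v^2d_i/T$ exceeds a large constant, then $T/\hat v^2\le\nu_i/2$. In that case $\Pr(i\notin H\mid\mathcal F)\le4/\nu_i\le CT/(v^2d_i)$. Hence, for every $i\in\mathcal I'$,

$$T^{-1}\Pr(i\notin H\mid\mathcal F)\le C/(T+v^2d_i).$$

*Individuals projected.* Write $J=J_{|H|}$. On $\mathcal G$,

$$J\widehat XN=J\Gamma_H\Omega\Gamma_{\mathcal C}^\top N+\mathcal R,\qquad\|\mathcal R\|_F^2\le\sum_{i\in H}\chi_i^2.$$

Let $Q'$ project on the singular vectors selected in Step 4. The first term on the right has rank at most $k$, so $\|(I-Q')J\widehat XN\|_F\le\|\mathcal R\|_F$. By (S.6), $\sigma_k(\Omega\Gamma_{\mathcal C}^\top N)\ge c_0v$. It follows that $\|(I-Q')J\Gamma_H\|_F\le C\|\mathcal R\|_F/v$. By (2.3) and (S.1),

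$$\|(I-Q_H)B_H\|_F^2\le Cv^{-2}\sum_{i\in H}\chi_i^2.\tag{S.8}$$

Let $\mathcal S=\{i:v^2d_i\ge T/(2\kappa)\}$. If $i\in H\setminus\mathcal S$, then $\hat d_i\ge T/(\kappa v^2)\ge2d_i$. By Chebyshev's inequality, this has conditional probability at most $2\kappa v^2/T$. As $\chi_i\le C$, each $i\notin\mathcal S$ contributes at most $C/T\le C/(T+v^2d_i)$ to the expectation of (S.8).

By Lemma 3, the members of $\mathcal S$ contribute at most

$$C\sum_{i\in\mathcal S}\frac1{v^2d_i}+\frac{C|\mathcal S|}{v^2\bar d}.$$

The sum is at most $CpR$ by the definition of $\mathcal S$. So is the last term, by $|\mathcal S|\le p\min(1,2\kappa v^2\bar d/T)$ and (S.2). ∎

### S.2 Proof of Theorem 1

Lemma 5.4 of Tu et al. (2016) states that, for $p\times r$ matrices,

$$\mathrm{dist}^2(B_1,B)\le\frac{\|B_1B_1^\top-BB^\top\|_F^2}{2(\sqrt2-1)\sigma_r^2(B)}.$$

If $B_1=\mathrm{PC}(S)$, then $B_1B_1^\top-BB^\top$ has rank at most $2r$ and spectral norm at most $2\|S-BB^\top\|_2$. Hence

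$$\mathrm{dist}^2\{\mathrm{PC}(S),B\}\le C_0\|S-BB^\top\|_2^2/p.\tag{S.9}$$

Let $B'=Q(B+\mathcal EF^\top/T)$. The matrix $J_T-F^\top F/T$ is an orthogonal projection that annihilates $F^\top$, so

$$QS_yQ=B'B'^\top+T^{-1}Q\mathcal E(J_T-F^\top F/T)\mathcal E^\top Q.$$

Put $x=\|B'-B\|_F^2$ and $y=\|Q\mathcal E\|_2^2/T$. If $\max(x,y)\le p$, then (S.9) gives $\mathrm{dist}^2(\widehat B,B)\le C(x+y^2/p)$. Otherwise, use $\mathrm{dist}^2(\widehat B,B)\le2\|\widehat B\|_F^2+2\|B\|_F^2\le C\max(x,y)$. In both cases,

$$\mathrm{dist}^2(\widehat B,B)\le C\{x+\min(y,y^2/p)\}.\tag{S.10}$$

Let $Q_0$ be $Q$ with its identity block on $U$ set to zero. Define $y_1=\|Q_0\mathcal E\|_F^2/T$ and $y_2=\|\mathcal E_U\|_2^2/T$. Then $y\le y_1+y_2$, which gives $\min(y,y^2/p)\le2y_1+4y_2^2/p$. Moreover,

$$x\le\|(I-Q)B\|_F^2+y_1+\sum_{i\in U}\Big\|T^{-1}\sum_te_{it}f_t\Big\|_2^2,$$
$$y_2\le M+\|T^{-1}\mathcal E_U\mathcal E_U^\top-(\Sigma_e)_{UU}\|_F.$$

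The pair $(Q,U)$ is independent of $(F,\mathcal E)$. Assumption 1 therefore yields $Ey_1\le M\,E\,\mathrm{rank}(Q_0)$ and $Ey_2^2\le C(1+pE|U|/T)$. By (S.10),

$$E\,\mathrm{dist}^2(\widehat B,B)\le C\,E\{\|(I-Q)B\|_F^2+|U|/T+\mathrm{rank}(Q_0)\}+C/p.$$

Lemma 4, applied to both halves, bounds the first two terms by $CpR$. The rank of $Q_0$ is at most $2(k+1)$. It is zero unless $T\le\tau^2p$, and in that case $pR\ge1/(\tau^2+M^2)$. Thus the third term is also at most $CpR$. ∎

### S.3 Proof of Theorem 2

Put $\beta=W^\top u$. For $h\in\mathbb R^p$, let $\mathbb P_h$ be the model with locations $\Gamma+hu^\top$, loadings $B_h=B+h\beta^\top$ and $\Sigma_e=I_p$. If $\|h\|_\infty$ is below a small constant, this model belongs to $\mathcal P$.

The logit of edge $(i,j)$ is shifted by $\pm v(h_iu^\top\gamma_j+h_ju^\top\gamma_i+h_ih_j)$. On bounded sets, the second derivative of $\log(1+\theta_i\theta_je^x)$ is at most $C_0\theta_i\theta_j$. Adding the Gaussian and Bernoulli divergences gives

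$$\mathrm{KL}(\mathbb P_h,\mathbb P_{h'})\le C_0\sum_i(h_i-h_i')^2(T+v^2d_i).\tag{S.11}$$

Let $y=B_{(h+h')/2}\beta$, so that $\|y\|_2^2\ge c_0p$. Then

$$\|B_hB_h^\top-B_{h'}B_{h'}^\top\|_F^2=\|(h-h')y^\top+y(h-h')^\top\|_F^2\ge2\|y\|_2^2\|h-h'\|_2^2.$$

The left side is at most $C_0p\,\mathrm{dist}^2(B_h,B_{h'})$. Hence

$$\mathrm{dist}^2(B_h,B_{h'})\ge c_0\|h-h'\|_2^2.\tag{S.12}$$

We now use Assouad's argument. Take $h_i=\omega_i\delta_i$, where $\omega$ is uniform on $\{-1,1\}^p$ and $\delta_i^2=\kappa_2/(T+v^2d_i)$. For small $\kappa_2$, (S.11) and Pinsker's inequality bound the total variation between neighbouring models by $1/4$. Any estimator of $\omega_i$ therefore errs with probability at least $3/8$.

Let $\hat\omega$ index the loading matrix closest to $\check B$, and put $Z=\sum_i\delta_i^2\mathbf 1(\hat\omega_i\ne\omega_i)$. Then $Z\le\kappa_2pR$ and $EZ\ge3\kappa_2pR/8$, so $\Pr(Z\ge\kappa_2pR/8)\ge1/4$. By the triangle inequality and (S.12), $\mathrm{dist}^2(\check B,B_h)\ge c_0Z$. ∎

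### S.4 Proof of Theorem 3

Work on the event $\|S_y-\Sigma_Y\|_{\max}\le M\eta$. Since $p\eta\ge1$, the symmetric matrix $S_y-BB^\top$ has column-sum norm, and hence spectral norm, at most $2Mp\eta$. For large $p$, Weyl's inequality gives $\sigma_r^2(\widetilde B)\ge p/(2M)$. The rows of $\widetilde B$ are bounded because $\widetilde B\widetilde B^\top\preceq S_y$.

By (S.9), we may rotate $\widetilde B$ so that $\|\widetilde B-B\|_F\le C_0\sqrt p\,\eta$. The identity $S_y\widetilde B=\widetilde B\widetilde B^\top\widetilde B$ gives

$$\widetilde B-B=\{B(B-\widetilde B)^\top\widetilde B+(S_y-BB^\top)\widetilde B\}(\widetilde B^\top\widetilde B)^{-1}.$$

Each row of the matrix in braces has norm at most $C_0p\eta$. Thus each row of $\widetilde B-B$ has norm at most $C_0\eta$, and

$$\|S_y-\widetilde B\widetilde B^\top-\Sigma_e\|_{\max}\le C_0\eta\le\tau\eta.$$

After soft-thresholding, the error in each off-diagonal entry is at most $\min(|\Sigma_{e,ij}|,2\tau\eta)$. Raising the eigenvalues is the Frobenius projection on the convex set $\{\Sigma\succeq I/\tau\}$, which contains $\Sigma_e$. Hence

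$$\|\widehat\Sigma_e-\Sigma_e\|_F^2\le C\{(p+D_p)\eta^2+K_T\eta\}.\tag{S.13}$$

Next, let $\Sigma_j=B_jB_j^\top+\Psi_j$ for $j=1,2$, with $\Psi_1\succeq I/\tau$. Rotate $B_2$ so that $X=B_2-B_1$ has norm $\|X\|_F=\mathrm{dist}(B_1,B_2)$. We have $\Sigma_2-\Sigma_1=B_1X^\top+XB_1^\top+XX^\top+\Psi_2-\Psi_1$ and $\|\Sigma_1^{-1/2}B_1\|_2\le1$. Therefore

$$\sqrt p\,\|\Sigma_2-\Sigma_1\|_{\Sigma_1}\le C(\|X\|_F+\|X\|_F^2+\|\Psi_2-\Psi_1\|_F).$$

Apply this to $\Sigma_Y$ and $\widehat\Sigma_Y$ in both orders. Theorem 1 gives $\|X\|_F^2=O_p(pR)$. Since $\sqrt R\le\eta$, the result follows from (S.13). ∎

### S.5 Proof of Theorem 4

We use Fano's inequality in the following form. Put the uniform prior on a finite family of models, each with divergence at most $K$ from one reference law. If each possible estimate is successful for at most a fraction $\pi$ of the family, then the average probability of success is at most $(K+\log2)/\log(1/\pi)$.

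*The term $\eta$.* Keep $B$ and the network fixed, and let $n=\lfloor p/2\rfloor$. At most $n!/\lceil n/2\rceil!$ permutations of $n$ points agree with a given one in at least $n/2$ places. A greedy choice therefore gives at least $\lceil n/2\rceil!$ permutations that pairwise differ in at least $n/2$ places. Each defines a matching between two fixed sets of $n$ individuals, with adjacency matrix $\Pi$.

Take $\Sigma_e=I+\delta\Pi$ with $\delta=\kappa_3\eta$. These models belong to $\mathcal P$. Their divergence from the model with $\Sigma_e=I$ is at most $Tp\delta^2=\kappa_3^2p\log p$.

For large $p$, their covariance matrices lie between $\Sigma_0/2$ and $2\Sigma_0$, where $\Sigma_0=BB^\top+I$. The corresponding norms are thus equivalent to $\|\cdot\|_{\Sigma_0}$. Since $\Sigma_0$ is the identity on a subspace of codimension $r$, the difference $X=\delta(\Pi-\Pi')$ of two of them satisfies

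$$\sqrt p\,\|X\|_{\Sigma_0}\ge\|X\|_F-2\sqrt r\,\|X\|_2\ge\delta(\sqrt{2n}-4\sqrt r).$$

An estimate can therefore be within $c_0\delta$ of at most one model. For small $\kappa_3$, Fano's inequality proves the first claim.

*The term $\min(1,\sqrt p\,\bar R)$.* Use the models of Section S.3 with $h=\delta\omega$, where $\omega\in\{-1,1\}^p$ and now $\delta^2=\kappa_4\bar R$. By (S.11), $\mathrm{KL}(\mathbb P_h,\mathbb P_0)\le p/16$ for small $\kappa_4$.

Let $\epsilon=\kappa_5\min(1,\sqrt p\,\bar R)$, with $\kappa_5$ small relative to $\kappa_4/M^2$. We may assume $p\bar R\ge1/\kappa_5$. Otherwise $\sqrt p\,\bar R\le(\kappa_5T)^{-1/2}$, and the first claim already suffices.

Fix a value of $\check\Sigma$. Call it successful for $\omega$ if $\|\Sigma_h-\check\Sigma\|_{\check\Sigma}\le\epsilon$, where $\Sigma_h=B_hB_h^\top+I$. In that case

$$\Phi=\check\Sigma^{-1}+\check\Sigma^{-1/2}B_hB_h^\top\check\Sigma^{-1/2}\quad\text{satisfies}\quad\|\Phi-I\|_F\le\sqrt p\,\epsilon.$$

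Let $V$ be spanned by the eigenvectors of $\check\Sigma^{-1}$ with eigenvalues below $1/2$. The matrix $\Phi$ has at most $4p\epsilon^2$ such eigenvalues and differs from $\check\Sigma^{-1}$ by a matrix of rank $r$. Hence $\dim V\le4p\epsilon^2+r\le p/40$. If $P_V$ projects on $V$, then

$$\|(I-P_V)B_h\beta\|_2^2\le2\beta^\top B_h^\top\check\Sigma^{-1}B_h\beta\le2\|\beta\|_2^2(1+\sqrt p\,\epsilon)\le4\kappa_5\|\beta\|_2^2\,p\bar R.$$

Now $B_h\beta=B\beta+\delta\|\beta\|_2^2\,\omega$. For small $\kappa_5$, every successful $\omega$ thus lies within $\sqrt p/8$ of the affine space $V-B\beta/(\delta\|\beta\|_2^2)$.

The projections of all sign vectors on this affine space lie in a ball of radius $\sqrt p$. That ball is covered by at most $17^{p/40}$ balls of radius $\sqrt p/8$. Two successful sign vectors assigned to the same small ball are within distance $\sqrt p/2$, so they differ in at most $p/16$ coordinates. By Hoeffding's inequality, the successful fraction is at most

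$$17^{p/40}\exp\{-2p(7/16)^2\}\le e^{-p/4}.$$

For large $p$, Fano's inequality bounds the probability of success by $1/2$. Taking the larger of the two lower bounds proves the second claim. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica 71*, 135–171.

Bai, J. and Y. Liao (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. *Journal of Econometrics 191*, 1–18.

Chen, Y., W. Tang, and J.-H. Du (2026). Adaptive weighting for statistical network estimation with proxy embeddings. *arXiv:2607.05774*.

Fan, J., Y. Liao, and M. Mincheva (2011). High dimensional covariance matrix estimation in approximate factor models. *The Annals of Statistics 39*, 3320–3356.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society: Series B 75*, 603–680.

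Fan, J., Y. Liao, and W. Wang (2016). Projected principal component analysis in factor models. *The Annals of Statistics 44*, 219–254.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2018). Community detection in degree-corrected block models. *The Annals of Statistics 46*, 2153–2185.

Hu, Y. and W. Wang (2024). Network-adjusted covariates for community detection. *Biometrika 111*, 1221–1240.

Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. *arXiv:2204.12087*.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms 51*, 538–561.

Li, J., G. Xu, and J. Zhu (2024). High-dimensional factor analysis for network-linked data. *arXiv:2403.17121*.

Ma, Z., Z. Ma, and H. Yuan (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research 21*(4), 1–67.

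Merlevède, F., M. Peligrad, and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields 151*, 435–474.

Negahban, S. and M. J. Wainwright (2012). Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *Journal of Machine Learning Research 13*, 1665–1697.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. In *International Conference on Machine Learning*. Full version, *arXiv:1507.03566*.

Yu, L., Y. He, X. Zhang, and J. Zhu (2020). Network-assisted estimation for large-dimensional factor model with guaranteed convergence rate improvement. *arXiv:2001.10955*.

Zhang, X., G. Xu, and J. Zhu (2022). Joint latent space models for network data with high-dimensional node variables. *Biometrika 109*, 707–720.

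Zhao, Y., X. Fan, and B. Zhang. Network assisted approximate factor model estimation. *Statistica Sinica*, preprint SS-2024-0170, doi:10.5705/ss.202024.0170.
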